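# Single-Level and Double Iteration for Mixed Approximations Without the Discrete Inf-Sup Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers conforming approximations of the Stokes problem which need not satisfy a discrete inf-sup condition. Suppose that the problem has $H^{1+s}$ regularity and that the spaces approximate to order $s$. Then conjugate gradient iteration for the Schur complement, stopped after $O(|\log h|)$ steps, gives the velocity and pressure with error $O(h^s|\log h|)$, even if the pair locks. A fixed polynomial iteration removes the logarithm from the error. The same holds for the positive definite reformulation of Bramble and Pasciak when the preconditioner discretizes a fixed form which preserves regularity. It fails when the preconditioner is only spectrally equivalent: for an unstable pair discussed in their paper, $n\le ch^{-1/2}$ steps can leave a velocity error of order $n^{-2}$. Finally, we consider an algebraic class of systems containing these discretizations. For methods built from the blocks of the system and the preconditioner, accuracy $O(\delta)$ requires on the order of $\log^2(1/\delta)$ applications of the preconditioner in the worst case. A double iteration attains this order.

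**1. Introduction.** This paper studies what the usual saddle point iterations compute, and at what cost, when the underlying pair of spaces is unstable. We consider systems

$$\begin{pmatrix}A&B^*\\ B&0\end{pmatrix}\begin{pmatrix}X\\ Y\end{pmatrix}=\begin{pmatrix}F\\ 0\end{pmatrix} \tag{1.1}$$

on finite-dimensional Hilbert spaces, with $A$ symmetric positive definite. We write $\|U\|_A^2=(AU,U)$. Elimination of $X$ gives

$$SY=BA^{-1}F,\qquad S\equiv BA^{-1}B^*. \tag{1.2}$$

Let $A_0$ be a symmetric preconditioner satisfying

$$\alpha_0A\le A_0\le\alpha_1A,\qquad 0<\alpha_0<\alpha_1<1. \tag{1.3}$$

A *double iteration* solves (1.2) and uses $A_0^{-1}$ in an inner iteration for $A^{-1}$. Bramble and Pasciak [4] replaced it by a single iteration for

$$M\begin{pmatrix}X\\ Y\end{pmatrix}\equiv\begin{pmatrix}A_0^{-1}A&A_0^{-1}B^*\\ BA_0^{-1}(A-A_0)&BA_0^{-1}B^*\end{pmatrix}\begin{pmatrix}X\\ Y\end{pmatrix}=\begin{pmatrix}A_0^{-1}F\\ BA_0^{-1}F\end{pmatrix}\equiv\tilde F. \tag{1.4}$$

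The operator $M$ is symmetric in the inner product
$$[(U,V),(U',V')]=((A-A_0)U,U')+(V,V').$$
Their Theorem 1, whose proof does not use an inf-sup condition, states that

$$\lambda_0[\tilde Mz,z]\le[Mz,z]\le\lambda_1[\tilde Mz,z],\qquad \tilde M=\operatorname{diag}(I,S), \tag{1.5}$$

with positive constants depending only on $\alpha_0$. Refined bounds are given in [17]. For a stable pair, accuracy $\delta$ therefore costs $O(\log(1/\delta))$ applications of $A_0^{-1}$. A double iteration with inner accuracy $\delta$ costs $O(\log^2(1/\delta))$.

The experiments in [4] start from linear velocities and pressures which are constant on squares. For this pair the condition number of $S$ on its range grows like $h^{-2}$ [10], [12], and local checkerboard pressures are removed to make it stable. Remark 6 of [4] suggests that keeping them would make the computation harder. We ask whether this is so, when the aim is to approximate the solution of the differential equation. More generally, does the advantage of the single-level iteration survive without the inf-sup condition?

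By (1.5), the condition numbers of $S$ and $M$ cannot distinguish the two approaches. They nevertheless behave quite differently. Under a regularity assumption, the exact pressure has almost no component on the small eigenvalues of $S$. An iteration for (1.2) can therefore be stopped before it meets them, whatever the pair of spaces. The same is true of (1.4) if $A_0$ preserves regularity. A general $A_0$, however, can transfer error into the unstable modes, and the convergence is then algebraic. We show, for a natural algebraic class of problems, that no method assembled from $A$, $B$, $B^*$ and $A_0^{-1}$ avoids this at less than the order of cost of a double iteration.

The closest earlier results are the adaptive and multilevel Uzawa methods of [2], [3], [6], [9]. These also dispense with the discrete inf-sup condition, but they enlarge the spaces as the iteration proceeds. Here the spaces are fixed and the system is not modified, in contrast also to stabilized methods [5]. Our analysis of the stopping rule adapts ideas of Nemirovskii [14] and Hanke [11] for ill-posed equations. The lower bounds for well-posed systems and saddle point problems in [8], [13] are proportional to the first power of $\log(1/\delta)$. We know of no earlier version of Theorems 2–4 below.

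The paper is arranged as follows. Section 2 treats early stopping for a semidefinite system. Section 3 applies this to the Stokes equations. Section 4 determines the behavior of (1.4) with a general preconditioner, and Section 5 gives the lower bound for arbitrary iterations. Exact arithmetic is assumed throughout, and $c$, $C$ denote generic positive constants.

**2. Iteration in the Presence of Small Eigenvalues.** In this section $T$ is a symmetric positive semidefinite operator with $\|T\|\le\Lambda$, and $g$ is in its range. For $0<\sigma<\Lambda$, let $E$ be the spectral projection of $T$ for $[0,\sigma)$. We wish to approximate a vector $y$ satisfying

$$Ey=0,\qquad \|y\|\le C_0,\qquad \|g-Ty\|\le\delta\le\tfrac12 . \tag{2.1}$$

The exact solutions of the system may be far from $y$.

THEOREM 1. *Assume (2.1). There is an integer $m\le C\log(1/\delta)$ for which the following hold, with $C$ depending only on $\sigma$, $\Lambda$ and $C_0$.*

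(i) *Let $\varepsilon\ge2\delta\sqrt m$. Apply the conjugate gradient method to $Tx=g$ with $x_0=0$, and stop at the first $n$ with $\|g-Tx_n\|\le\varepsilon$. Then $n<m$ and*
$$\|T^{1/2}(x_n-y)\|\le C\varepsilon,\qquad \|x_n-y\|\le C(\varepsilon+n\delta).$$

(ii) *There is a polynomial $q$ of degree less than $m$, independent of $T$ and $g$, with $\|q(T)g-y\|\le C\delta$.*

*Proof.* Write $R_k=g-Tx_k=r_k(T)g$. Let $\rho_k$ be the minimum of $\|r(T)g\|$ over polynomials of degree at most $k$ with $r(0)=1$. Since the residuals are orthogonal,

$$\rho_k^{-2}=\sum_{j\le k}\|R_j\|^{-2} \tag{2.2}$$

as long as they do not vanish.

The Chebyshev polynomial for $[\sigma,\Lambda]$, normalized to be one at zero, is bounded by one on $[0,\Lambda]$ and decays geometrically on $[\sigma,\Lambda]$. Applying it to $g=Ty+(g-Ty)$ gives $\rho_{m-1}\le2\delta$ for a suitable $m\le C\log(1/\delta)$. On the other hand, if $1\le k\le m$ and $\|R_j\|>\varepsilon$ for all $j<k$, then (2.2) gives $\rho_{k-1}>2\delta$. Hence $n<m$, and $\rho_{k-1}>2\delta$ for $1\le k\le n$.

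We claim that the zeros of $r_k$ are at least $\sigma/2$ for $k\le n$. Let $\theta$ be the smallest zero. By induction and the interlacing of the zeros of $r_k$ and $r_{k-1}$, the others are at least $\sigma/2$. Thus $\tilde r(\lambda)=r_k(\lambda)/(1-\lambda/\theta)$ is bounded by one on $[0,\sigma]$. For $z=\tilde r(T)g$ we have
$$\|Ez\|\le\|Eg\|\le\delta,\qquad \|z\|\ge\rho_{k-1}>2\delta .$$
Since $(R_k,z)=0$, it follows that $\theta=(Tz,z)/\|z\|^2\ge3\sigma/4$. This proves the claim.

Consequently $|1-r_n(\lambda)|\le\min(2,\,2n\lambda/\sigma)$ on $[0,\sigma]$. As $x_n$ is obtained by applying $(1-r_n(\lambda))/\lambda$ to $g$,
$$\|Ex_n\|\le 2n\delta/\sigma,\qquad \|T^{1/2}Ex_n\|\le2\delta\sqrt{n/\sigma}.$$
The component $(I-E)(x_n-y)$ is controlled by $\|T(x_n-y)\|\le\varepsilon+\delta$. This proves (i).

For (ii), let $r(\lambda)$ be the probability of at most $m\sigma/(2\Lambda)$ successes in $m$ independent trials with success probability $\lambda/\Lambda$. This is a polynomial of degree at most $m$ with $r(0)=1$. Elementary tail estimates give
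$$0\le1-r(\lambda)\le2\lambda/\sigma\ \text{ on }[0,\Lambda],\qquad 0\le r(\lambda)\le e^{-m\sigma/(8\Lambda)}\ \text{ on }[\sigma,\Lambda].$$
Take $q=(1-r)/\lambda$. Then $q(T)g-y=q(T)(g-Ty)-r(T)y$. This is $O(\delta)$ once $m$ is a sufficiently large multiple of $\log(1/\delta)$, and the proof is complete.

We shall verify (2.1) by means of the following lemma.

LEMMA 1. *Let $K\ge1$, $\sigma=1/(2K)$ and $\eta\le1/4$. Suppose that $y_0,y_1,\dots$ satisfy*
$$\|y_k\|\le C_0K^k,\qquad \|Ty_{k+1}-y_k\|\le\eta K^k,\qquad \|g-Ty_0\|\le\eta .$$
*Then $y=(I-E)y_0$ satisfies (2.1) with $\delta=2\eta$, and $\|y-y_0\|\le2\eta$.*

*Proof.* We have $y_0=T^ky_k-\sum_{j<k}T^j(Ty_{j+1}-y_j)$. Hence $\|Ey_0\|\le C_02^{-k}+2\eta$ for every $k$. It follows that $\|Ey_0\|\le2\eta$ and $\|TEy_0\|\le\eta$, which proves the lemma.

**3. The Stokes Application.** Let $\Omega$ be a bounded domain, and let $\mu$ be smooth and positive on $\bar\Omega$. We consider

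$$-\nabla\cdot\mu\nabla w+\nabla q=f,\quad -\nabla\cdot w=G\ \text{ in }\Omega,\qquad w=0\text{ on }\partial\Omega,\qquad \int_\Omega q=0, \tag{3.1}$$

where $G$ has mean value zero. We assume, for some $s>1/2$, the regularity estimate

$$\|w\|_{1+s}+\|q\|_s\le C(\|f\|_{s-1}+\|G\|_s). \tag{3.2}$$

For $\mu=1$, this holds for all integers $s\ge1$ on smooth domains [16], and for $1/2<s<1$ on convex polygons [7]. Variable $\mu$ reduces to this case on taking $q/\mu$ as the pressure and moving lower-order terms to the right.

Let $\mathbf H_h\subset H_0^1(\Omega)^d$ and $\Pi_h\subset L^2(\Omega)$ be finite-dimensional, the functions of $\Pi_h$ having mean value zero. We assume only that

$$\inf_{W\in\mathbf H_h}\|w-W\|_1\le Ch^s\|w\|_{1+s},\qquad \inf_{Q\in\Pi_h}\|q-Q\|\le Ch^s\|q\|_s \tag{3.3}$$

for $w$ vanishing on $\partial\Omega$ and $q$ of mean value zero. No relation between the two spaces is required.

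The operators $A$ and $B$ are defined by the forms $a(U,W)=(\mu\nabla U,\nabla W)$ and $-(\nabla\cdot U,Q)$. Functionals are identified with their restrictions to $\mathbf H_h$. Let $(u,p)$ solve (3.1) with $f=F$ and $G=0$, where $\|F\|_{s-1}\le1$. We consider two systems $Tx=g$.

(I) Let $\tilde A^{-1}$ be symmetric with $\|I-\tilde A^{-1}A\|_A\le h^s$. Take $T=B\tilde A^{-1}B^*$ and $g=B\tilde A^{-1}F$. An approximate solution $V$ gives the velocity $U=\tilde A^{-1}(F-B^*V)$. For any $A_0$ satisfying (1.3), such an $\tilde A^{-1}$ is defined by $O(|\log h|)$ steps of Richardson iteration with $\alpha_0A_0^{-1}$.

(II) Take $T=M$ and $g=\tilde F$, with the inner product $[\cdot,\cdot]$. Here $A_0$ is required to be the Galerkin operator of a symmetric form $a_0$, independent of $h$, with

$$\alpha_0a\le a_0\le\alpha_1a,\qquad \|a_0(w,\cdot)\|_{s-1}\le C\|w\|_{1+s}. \tag{3.4}$$

The Dirichlet form multiplied by a positive constant less than $\min\mu$ qualifies. This is the type of preconditioner used in Examples 1 and 2 of [4].

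THEOREM 2. *Assume (3.2) and (3.3), and consider either (I) or (II). There are constants $C_1$ and $C$ such that the following hold for sufficiently small $h$.*

(i) *The conjugate gradient method, started from zero with residual tolerance $\varepsilon\ge C_1h^s|\log h|^{1/2}$, stops within $C|\log h|$ steps. Its result satisfies*
$$\|u-U\|_1\le C\varepsilon,\qquad \|p-V\|\le C(\varepsilon+h^s|\log h|).$$

(ii) *The polynomial of Theorem 1(ii), of degree at most $C|\log h|$, gives*
$$\|u-U\|_1+\|p-V\|\le Ch^s .$$

*Remark 1.* The theorem includes continuous linear velocities with constant pressures on the same triangles. It gives $s=1$ on smooth convex plane domains and every $s<1$ on convex polygons. On the uniform triangulation of a square, the exact discrete velocity for this pair is zero. Thus stopping the iteration is essential. The tolerance $\varepsilon=h^s|\log h|$ requires no knowledge of the constants.

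*Remark 2.* For preconditioners satisfying (3.4), the comparison suggested in Remark 6 of [4] does not affect the order of the work. For every $s<1$, the unfiltered pair reaches accuracy $h^s$ in $O(|\log h|)$ steps, and its pressure needs no final projection. We make no claim for $s=1$ on polygons, where (3.2) requires compatibility conditions at the corners.

*Proof.* Let $\mathcal P$ be the $L^2$ projection onto $\Pi_h$. Let $R$ be the Ritz projection onto $\mathbf H_h$ for $a$ in case (I) and for $a_0$ in case (II). If $(w,q)$ solves (3.1), then (3.2) and (3.3) give

$$\|ARw+B^*\mathcal Pq-f\|_{A^{-1}}+\|BRw-\mathcal PG\|\le Ch^s(\|f\|_{s-1}+\|G\|_s). \tag{3.5}$$

In both cases $\|T\|$ is bounded independently of $h$. Set $(u_0,p_0)=(u,p)$.

In case (I), it follows from (3.5) and the accuracy of $\tilde A^{-1}$ that
$$\|T\mathcal Pq-(B\tilde A^{-1}f-\mathcal PG)\|\le Ch^s(\|f\|_{s-1}+\|G\|_s).$$
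Let $(u_{k+1},p_{k+1})$ solve (3.1) with $f=0$ and $G=-p_k$. By (3.2), $\|p_k\|_s\le CK^k$ for a constant $K$ independent of $h$. Hence $y_k=\mathcal Pp_k$ satisfies the hypotheses of Lemma 1 with $\eta=Ch^s$. Theorem 1 gives the pressure estimates. The velocity estimates follow from (3.5), which implies
$$\|U-Ru\|_A\le Ch^s+C\|T^{1/2}(V-\mathcal Pp)\|.$$

In case (II), the norm of $[\cdot,\cdot]$ is uniformly equivalent to that of $H^1\times L^2$. By (1.4) and (3.5),
$$M(Rw,\mathcal Pq)=(A_0^{-1}f,\ BA_0^{-1}f-\mathcal PG)+e,$$
where the norm of $e$ is bounded by a multiple of the right side of (3.5). Let $(u_{k+1},p_{k+1})$ solve (3.1) with
$$f=a_0(u_k,\cdot),\qquad G=-\nabla\cdot u_k-p_k .$$
By (3.2) and (3.4), $\|u_k\|_{1+s}+\|p_k\|_s\le CK^k$. For these data,
$$A_0^{-1}f=Ru_k,\qquad BRu_k-\mathcal PG=\mathcal Pp_k+O(h^sK^k).$$
Thus Lemma 1 applies to $y_k=(Ru_k,\mathcal Pp_k)$ with $\eta=Ch^s$. By (1.5), $[Mz,z]^{1/2}$ controls the $H^1$ norm of the velocity component of $z$. The theorem now follows from Theorem 1.

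We record a consequence of case (I) with $\tilde A=A$. Let $E$ be the corresponding projection for $S$, and set $\hat Y=(I-E)\mathcal Pp$ and $\hat X=A^{-1}(F-B^*\hat Y)$. Then

$$E\hat Y=0,\qquad \|u-\hat X\|_1+\|p-\hat Y\|+\|B\hat X\|\le Ch^s. \tag{3.6}$$

**4. The Reformulated System with a General Preconditioner.** In this section we drop (3.4) and assume only (1.3). Let $Z=(X,Y)$ be the solution of (1.1) with $Y$ orthogonal to the kernel of $B^*$.

The *unfiltered pair* is the following pair from [4]. The unit square is divided into squares of side $h$, with $1/h$ even, and each square is cut by its diagonal of negative slope. Velocities are continuous and linear on the triangles. Pressures are constant on the squares.

Let $\iota$ be the half-turn about the center of $\Omega$. It acts by $U\mapsto-U\circ\iota$ and $Q\mapsto Q\circ\iota$. For $\mu=1$ this action commutes with $A$ and $B$. We call functions even or odd accordingly.

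THEOREM 3. (i) *Assume (3.2), (3.3) and (1.3), and let $h$ be small. The $n$th conjugate gradient iterate $(U_n,V_n)$ for (1.4), started from zero, satisfies*
$$\|u-U_n\|_1\le C(n^{-2}+h^s+\|u-X\|_1).$$

(ii) *Consider the unfiltered pair with $\mu=1$ and $F$ even. There is a $c>0$, depending only on $\alpha_0$ and $\alpha_1$, with the following property. For $1\le n\le ch^{-1/2}$ there is an $A_0$ satisfying (1.3) such that every $(U,V)$ in the span of $\tilde F,M\tilde F,\dots,M^{n-1}\tilde F$ satisfies*
$$\|X-U\|_A\ge cn^{-2}\|X\|_A .$$

*Remark 3.* Let $p=0$, and let $u\ne0$ be the curl of a smooth, compactly supported stream function which is radial about the center. The difference curl of its values at the centers of the squares is discretely divergence free. Hence $\|u-X\|_1=O(h)$ for the unfiltered pair; see [12] for more general solutions. For this flow and $1/2<s<1$, the worst-case number of steps for (1.4) to reach velocity error $O(h^s)$ is therefore of exact order $h^{-s/2}$. The double iteration (I) needs only $O(\log^2h)$ applications of the same $A_0^{-1}$.

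*Remark 4.* The ratio $\alpha_1/\alpha_0$ in (ii) may be arbitrarily close to one. The preconditioner is constructed for the purpose and depends on $h$, $n$ and $F$. We assert nothing about particular multigrid or substructuring preconditioners.

We shall use Markov's inequality: a polynomial $r$ of degree at most $d$ on an interval of length $l$ satisfies $\max|r'|\le2d^2l^{-1}\max|r|$. In particular, the following holds.

(4.1) *If every point of the interval is within $l/(4d^2)$ of a given subset, then $\max|r|$ is at most twice its maximum on that subset.*

*Proof.* We first prove (i). Let $\hat Z=(\hat X,\hat Y)$ be as in (3.6), and write $\|z\|_M^2=[Mz,z]$. Since $A(X-\hat X)+B^*(Y-\hat Y)=0$, a direct calculation gives $\|Z-\hat Z\|_M=\|X-\hat X\|_A$. The operators $M$ and $\tilde M$ have the same kernel, and $\hat Z$ is orthogonal to it. By (1.5) and $E\hat Y=0$,
$$[M^{-1}\hat Z,\hat Z]\le\lambda_0^{-1}[\tilde M^{-1}\hat Z,\hat Z]\le C,$$
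the inverses being taken on the complement of the kernel.

Let $\Lambda$ bound the spectrum of $M$. Define the Fejér polynomial of degree $n$ by
$$r(\Lambda\sin^2\vartheta)=\Big(\frac{\sin(n+1)\vartheta}{(n+1)\sin\vartheta}\Big)^2 .$$
Then $r(0)=1$, $0\le r\le1$ and $\lambda r(\lambda)\le\Lambda n^{-2}$ on $[0,\Lambda]$. The minimizing property of conjugate gradients gives
$$\|Z-(U_n,V_n)\|_M\le\|r(M)Z\|_M\le\|X-\hat X\|_A+Cn^{-2}.$$
Part (i) follows from (1.5) and (3.6).

We next prove (ii). Fix $\beta$ and $b>0$ with
$$\mathcal I=[\beta-2b,\beta+2b]\subset[1/\alpha_1,1/\alpha_0].$$
We construct $P=A_0^{-1}A$ as an $A$-symmetric operator with spectrum in $\mathcal I$. It will make $M$ a direct sum of small blocks and a remainder, and we take $P=\beta I$ on the remainder. Below, $k$ denotes a vector in the kernel of $B$ with $\|k\|_A=1$, and $r$ is a polynomial of degree at most $n$ with $r(0)=1$. For each block, $\Phi(r)$ denotes the $A$-norm of the velocity component of $r(M)(k,0)$.

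A block of the first kind is spanned by $(k,0)$, with $Pk=\beta'k$ and $\beta'\in\mathcal I$. Here $\Phi(r)=|r(\beta')|$.

For a block of the second kind, let $v$ be an odd unit eigenvector of $S$ with eigenvalue $\nu>0$, and let $e=\nu^{-1/2}A^{-1}B^*v$. Set $Pk=\beta k+be$ and $Pe=bk+\beta e$. In the basis $k,e,v$,
$$M=\begin{pmatrix}\beta&b&b\sqrt\nu\\ b&\beta&\beta\sqrt\nu\\ b\sqrt\nu&(\beta-1)\sqrt\nu&\beta\nu\end{pmatrix}.$$
At $\nu=0$ the eigenvalues are $0$ and $\beta\pm b$. Hence there is a $\nu_0\in(0,1/2)$ such that, for $\nu\le\nu_0$, two eigenvalues lie in $\mathcal I$. The third, $\lambda(\nu)=\nu+O(\nu^2)$, is smooth and increasing in $\nu$. Its eigenvector is $z=(w,v)$, where
$$w=-\sqrt\nu\,(I-\lambda P^{-1})^{-1}e=-\sqrt\nu\,(e+O(\nu)).$$
The coefficient of $z$ in the expansion of $(k,0)$ is
$$\frac{[(k,0),z]}{[z,z]}=-\sqrt\nu\Big(\frac b{\beta^2-b^2}+O(\nu)\Big).$$
The spectral projections are orthogonal for $[\cdot,\cdot]$, and so are uniformly bounded. After decreasing $\nu_0$ if necessary, we obtain

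$$\Phi(r)\ge c\,\lambda(\nu)\,|r(\lambda(\nu))|-C\max_{\mathcal I}|r|. \tag{4.2}$$

Choose $O(n^2)$ blocks of the first kind, with values $\beta'$ dense enough in $\mathcal I$ for (4.1) to apply with $d=n$. Lemma 2 in the Appendix shows that the eigenvalues of $S$ with odd eigenvectors come within $Ch$ of every point of $[h,1/2]$. If $n^2h$ is sufficiently small, we can therefore choose $O(n^2)$ blocks of the second kind, with distinct $\nu$, whose values $\lambda(\nu)$ satisfy the condition of (4.1) on $[0,\lambda(\nu_0)]$ with $d=n+1$.

Index all these blocks by $j$, and let $\varepsilon=\max_j\Phi_j(r)$. Then $|r|\le2\varepsilon$ on $\mathcal I$. By (4.2) and (4.1), $|\lambda r(\lambda)|\le C\varepsilon$ on $[0,\lambda(\nu_0)]$. The derivative of $\lambda r(\lambda)$ at zero is one, so Markov's inequality gives $\varepsilon\ge cn^{-2}$.

The functions $\Phi_j^2$ are convex in $r$ and do not depend on the choice of the vectors $k$. By the minimax theorem, there are weights $\xi_j\ge0$ with $\sum\xi_j^2=1$ such that

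$$\sum_j\xi_j^2\,\Phi_j(r)^2\ge c^2n^{-4}\quad\text{for every such }r. \tag{4.3}$$

The kernel of $B$ contains $X$. Its dimension is at least $2(h^{-1}-1)^2-h^{-2}$, which exceeds the number of blocks. We may thus choose $A$-orthonormal vectors $k_j$ in this kernel with $X=\|X\|_A\sum\xi_jk_j$. This completes the definition of $P$.

Since $F$ is even, so is $Y$, and $Y$ has no component in any block. Every vector $(U,V)$ in the statement satisfies $Z-(U,V)=r(M)Z$ for some $r$ as above. Part (ii) now follows from (4.3).

**5. The Cost of an Arbitrary Iteration.** We now ask whether some other single-level method could recover the cost $O(\log(1/\delta))$ for every preconditioner.

Fix $0<\sigma<1$, $\alpha_0$ and $\alpha_1$. Let $\mathcal C_\delta$ be the class of systems (1.1), with preconditioners satisfying (1.3), for which $S\le I$ and there is a pair $(\hat X,\hat Y)$ with

$$A\hat X+B^*\hat Y=F,\quad \|B\hat X\|\le\delta,\quad E\hat Y=0,\quad \|\hat X\|_A\le1,\quad\|\hat Y\|\le1. \tag{5.1}$$

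Here $E$ is the spectral projection of $S$ for $[0,\sigma)$. These conditions determine the pair to within $O(\delta)$. By (3.6), the discretizations of Section 3 belong to such a class, after normalization, with $\delta=Ch^s$.

An *$n$-step method* forms

$$U_k=A_0^{-1}\Big(\gamma_kF+\sum_{j<k}(a_{kj}A+b_{kj}B^*B)U_j\Big),\qquad k=1,\dots,n, \tag{5.2}$$

and returns $U=\sum d_kU_k$. Its pressures are combinations of the $BU_k$. The coefficients are arbitrary and may depend on the problem in any way.

Started from zero, this form covers Krylov methods for (1.4), inexact Uzawa and Arrow–Hurwicz iterations, and double iterations. It also covers Krylov methods for (1.1) with block preconditioners built from $A_0$ and multiples of the identity on the pressures. It excludes additional operators, such as a pressure filter or a stabilizing term.

THEOREM 4. *There are constants $c$ and $C$, depending only on $\sigma$, $\alpha_0$ and $\alpha_1$, such that the following hold for sufficiently small $\delta$.*

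(i) *A double iteration with $n\le C\log^2(1/\delta)$ steps gives $\|U-\hat X\|_A+\|V-\hat Y\|\le C\delta$ for every problem in $\mathcal C_\delta$.*

(ii) *Let $1\le\Gamma\le\delta^{-c}$. There is a problem in $\mathcal C_\delta$ for which every $n$-step method with $\|U-\hat X\|_A\le\Gamma\delta$ has*
$$n\ge c\,\frac{\log^2(1/\delta)}{\log2\Gamma}.$$

*Remark 5.* For fixed $\Gamma$ the two bounds have the same order. Taking $\Gamma$ to be a small negative power of $\delta$ shows that a method limited to $O(\log(1/\delta))$ steps has worst-case error at least $\delta^{1-c'}$ for some $c'>0$. The problem constructed in (ii) is algebraic. We do not claim that it arises from finite elements.

*Proof.* For (i), take $T=B\tilde A^{-1}B^*$ and $g=B\tilde A^{-1}F$, with inner accuracy $\|I-\tilde A^{-1}A\|_A\le\delta$. Then $\|T-S\|\le\delta$ and $\|g-T\hat Y\|\le2\delta$. Lemma 1 applies to $y_k=S^{-k}\hat Y$ with $K=1/\sigma$ and $\eta=C\delta$. Part (i) follows from Theorem 1(ii), with $U=\tilde A^{-1}(F-B^*V)$.

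We turn to (ii). The proof bounds the size of a recurrence by means of a matrix of divided differences, an idea familiar from realization theory [1]. Set
$$\ell=\log(1/\delta),\qquad \tau_0=\frac{\sigma}{16\Gamma^2},\qquad \eta=\frac13\Big(\frac{\alpha_1}{\alpha_0}-1\Big).$$
We may assume that $n\le\ell^2$ and $\Gamma\le\delta^{-1/8}$. For an integer $1\le m\le\ell$, to be chosen below, let
$$\nu_i=\sigma+(1-\sigma)\frac im\quad(1\le i\le m),\qquad \tau_j=\tau_0\Big(1+\frac j{2m}\Big)\quad(1\le j\le2m).$$

The problem is a direct sum of blocks with $A=I$ and $A_0=\alpha_1P^{-1}$, where $I\le P\le(1+3\eta)I$. Thus (1.3) holds. We absorb the factor $\alpha_1$ into the coefficients of (5.2).

For each $j$ there is a scalar block with
$$B=\sqrt{\tau_j},\qquad P=1,\qquad F=\hat X=\delta(4m\tau_0)^{-1/2},\qquad \hat Y=0 .$$
Next, take a uniform grid in the box $[-1,1]^2\times[\eta/2,\eta]$, with $O(\ell^4)$ values of each variable, so that (4.1) applies for degree $2\ell^2$. For each $i$, each $j$ and each grid point $(x,y,\xi)$ there is a block with
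$$B=\begin{pmatrix}\sqrt{\nu_i}&0&0\\0&0&\sqrt{\tau_j}\end{pmatrix},\qquad P=I+\xi vv^t,\quad v=\begin{pmatrix}x\\1\\y\end{pmatrix},\qquad F=\begin{pmatrix}\omega\\0\\0\end{pmatrix}.$$
In these blocks $\hat X=0$ and $\hat Y=(\omega/\sqrt{\nu_i},0)$. Here $\omega=(\sigma/J)^{1/2}$, where $J=O(\ell^{14})$ is the number of such blocks. Conditions (5.1) hold for small $\delta$.

Consider a method with error at most $\Gamma\delta$. Let $L(\lambda)$ be the strictly lower triangular $n\times n$ matrix with entries $a_{kj}+\lambda b_{kj}$, and put $L_0=L(0)$. Define
$$\varphi(\lambda)=(I-L(\lambda))^{-1}\gamma,\qquad \psi(\lambda)=d^t(I-L(\lambda))^{-1},\qquad f(\lambda)=d^t\varphi(\lambda)=\psi(\lambda)\gamma .$$

On a scalar block the method returns $f(\tau_j)F$. The error bound therefore gives
$$\sum_j(1-f(\tau_j))^2\le4m\tau_0\Gamma^2\le m/4 .$$
Hence at least $m$ indices $j$ satisfy $|f(\tau_j)|\ge1/2$. We keep $m$ of them.

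On a three-dimensional block the method returns $\omega\,\Theta_{ij}(x,y,\xi)$, where $\Theta_{ij}$ is a vector polynomial of degree at most $2n$ in each variable. It is bounded by $\Gamma\delta/\omega$ on the grid. By (4.1), each component is bounded by $8\Gamma\delta/\omega$ on the box. At $x=y=0$, the first component equals $f(\nu_i)$.

We compute the coefficient of $xy$ in the third component. Let $u_1,u_2,u_3\in\mathbb R^n$ list the three components of the vectors $U_k/\omega$. Let $r_1,r_2,r_3$ list those of the vectors to which $P$ is applied, also divided by $\omega$. With $\rho=xr_1+r_2+yr_3$, (5.2) reads
$$r_1=\gamma+L(\nu_i)u_1,\qquad r_2=L_0u_2,\qquad r_3=L(\tau_j)u_3,$$
$$u_1=r_1+\xi x\rho,\qquad u_2=r_2+\xi\rho,\qquad u_3=r_3+\xi y\rho .$$
Thus $d^tu_3=\xi y\,\psi(\tau_j)\rho$. At $y=0$ we have $r_1=\varphi(\nu_i)+O(x)$ and $(I-L_0)r_2=\xi L_0\rho$. Consequently
$$(I-(1+\xi)L_0)\rho=x(I-L_0)\varphi(\nu_i)+O(x^2).$$
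The required coefficient is therefore $\xi N_{ji}(\xi)$, where

$$N_{ji}(\xi)=\psi(\tau_j)\,(I-(1+\xi)L_0)^{-1}(I-L_0)\,\varphi(\nu_i). \tag{5.3}$$

Apply Markov's inequality in $x$ and in $y$. For small $\delta$ we obtain

$$|f(\nu_i)|+|N_{ji}(\xi)|\le C\Gamma\delta\,\ell^{15}\le\delta^{3/4}/m,\qquad \eta/2\le\xi\le\eta. \tag{5.4}$$

Let $N(\xi)$ be the $m\times m$ matrix (5.3). Up to sign, it is the Schur complement of $I-(1+\xi)L_0$ in a bordered matrix whose border does not depend on $\xi$. Since $\det(I-(1+\xi)L_0)=1$, it follows that $\det N(\xi)$ is a polynomial of degree at most $n$. By (5.4), it is bounded by $\delta^{3m/4}$ on $[\eta/2,\eta]$. Chebyshev's bound for a polynomial outside an interval then gives

$$|\det N(-1)|\le C^n\delta^{3m/4}. \tag{5.5}$$

We now bound this determinant from below. From the identity
$$(\nu-\tau)(I-L_0)=\nu(I-L(\tau))-\tau(I-L(\nu))$$
we obtain

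$$N_{ji}(-1)=\frac{\nu_if(\nu_i)}{\nu_i-\tau_j}-\frac{\tau_jf(\tau_j)}{\nu_i-\tau_j}. \tag{5.6}$$

By (5.4), the first matrix on the right has norm at most $2\delta^{3/4}$. The second is the Cauchy matrix $(1/(\nu_i-\tau_j))$ with its rows multiplied by numbers of modulus at least $\tau_0/2$.

Since $|\nu_i-\tau_j|\le1$, the explicit formula for the inverse of a Cauchy matrix [15] bounds the entries of that inverse by
$$\prod_{k\ne i}|\nu_i-\nu_k|^{-1}\prod_{k\ne j}|\tau_j-\tau_k|^{-1}.$$
For $m$ points separated by at least $\Delta$, the product of the distances from one point to the others is at least
$$(\Delta/2)^{m-1}(m-1)!\ge(m\Delta/2e)^{m-1}.$$
Here $m\Delta$ is $1-\sigma$ for the $\nu_i$ and $\tau_0/2$ for the $\tau_j$. Hence the smallest singular value of the second matrix in (5.6) is at least $(2\Gamma)^{-C_2m}$, where $C_2\ge1$ depends only on $\sigma$.

Choose
$$m=\Big\lfloor\frac{\ell}{4C_2\log2\Gamma}\Big\rfloor .$$
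This is at least one when $\Gamma\le\delta^{-c}$ with $c$ and $\delta$ small. All singular values of $N(-1)$ are then at least $\delta^{1/4}-2\delta^{3/4}\ge\delta^{1/4}/2$. Comparison with (5.5) gives
$$C^n\ge(\tfrac12\delta^{-1/2})^m .$$
Thus $n\ge cm\ell$, which proves (ii) and completes the proof of the theorem.

**Appendix**

We give here the property of the unfiltered pair which was used in Section 4. The smallest eigenvalues of the corresponding bilinear element are analyzed in [10]. We need only a rough statement, but over a fixed interval.

LEMMA 2. *For the unfiltered pair with $\mu=1$ and small $h$, every $\nu\in[h,1/2]$ is within $Ch$ of an eigenvalue of $S$ which has an odd eigenvector.*

*Proof.* On this mesh, $a(\cdot,\cdot)$ gives the five-point difference operator. Number the vertices of a square counterclockwise from the lower left. The mean value of $\nabla\cdot W$ over the square is
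$$(2h)^{-1}\{(W_3-W_1)\cdot(1,1)+(W_4-W_2)\cdot(-1,1)\}.$$
Choose $\theta\in(0,\pi)$ with
$$\nu=\frac{\cos^2(\theta/2)}{1+\sin^2(\theta/2)}.$$
Let $x_0$ be the center of $\Omega$, and put $\phi(x)=\exp(i(\theta,\pi)\cdot(x-x_0)/h)$. Let $Q$ take the values of $\phi$ at the centers of the squares. Let $U$ have the nodal values $h(0,\zeta)\phi$, where
$$\zeta=\frac{-2i\cos(\theta/2)}{4+4\sin^2(\theta/2)}.$$
On the infinite mesh, direct substitution shows that $a(U,W)=(Q,\nabla\cdot W)$ for all compactly supported $W$. It also shows that the mean of $\nabla\cdot U$ on each square is $\nu Q$.

Multiply the values of $Q$ and $U$ by a fixed nonzero real function $\chi\in C_0^\infty(\Omega)$ with $\chi\circ\iota=\chi$. The means of $\nabla\cdot U$ now equal $\nu Q+O(h)$. Moreover,
$$a(U,W)-(Q,\nabla\cdot W)=h^2\sum_{\text{nodes }x}\phi(x)\,g_h(x)\cdot W(x).$$
Here $g_h$ is a combination of difference quotients of $\chi$, and is bounded in $C^1$ uniformly in $h$ and $\theta$. Since $\phi$ changes sign between vertically adjacent nodes, summation by parts bounds the right side by $Ch\|W\|_1$.

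Let $Q'$ be the imaginary part of $Q$. It is odd, and so has mean value zero. The estimates above give $\|SQ'-\nu Q'\|\le Ch$. Up to sign, the values of $Q'$ are $\chi\sin((\pi-\theta)(x_1-\tfrac12)/h)$. Since $h\le\nu\le1/2$, we have $c\sqrt h\le\pi-\theta\le\pi-c$, and hence $\|Q'\|\ge c$ for small $h$. The lemma follows because $S$ is symmetric and leaves the odd pressures invariant.
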